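# Learning mixtures of linear regressions with unknown design and unknown noise in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** General mixtures of $k$ linear regressions in $\mathbb R^d$ are known to be learnable in time subexponential in $k$ when the covariates are Gaussian. This paper removes the Gaussian assumption. For any unknown isotropic log-concave design and weights at least $1/\mathrm{poly}(k)$, the slopes can be located in time $\mathrm{poly}(d)\,k^{O(\log k)}$, with no separation or linear independence condition. The same holds for any design with bounded second moments after a random perturbation of size $1/\mathrm{poly}(k)$. Each component may have its own unknown noise law, which only needs to put mass $1/\mathrm{poly}(k)$ on some short interval. A statistical query lower bound shows that the exponent $\log k$ cannot be improved in that model.

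## 1 Introduction

A mixture of linear regressions (MLR) describes a response that follows one of $k$ unknown linear laws, with no record of which one (De Veaux, 1989). Its computational complexity is now well understood for Gaussian covariates. Li and Liang (2018) gave an algorithm that is exponential in $k$, Chen et al. (2020) a subexponential one, and Diakonikolas and Kane (2020) a quasi-polynomial one. Diakonikolas and Kane (2025) obtained density estimation in polynomial time at a constant noise level. Cao et al. (2027) extended this to every level of Gaussian noise and recovered noiseless slopes in polynomial time.

Much less is known for other designs. The tensor methods of Chaganty and Liang (2013) and Sedghi et al. (2016) require linearly independent slopes, and the second also requires the score function of the design. List-decodable regression (Karmalkar et al., 2019; Raghavendra and Yau, 2020) applies to designs with certifiable anti-concentration, but takes time $d^{\mathrm{poly}(k)}$. Jain et al. (2024) allow general designs if the observations come in batches that share a component. To our knowledge, no algorithm subexponential in $k$ was available for arbitrary slopes under log-concave designs, even without noise.

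There are three obstacles to such an algorithm. First, an unknown design has no explicit orthogonal polynomials, so the moments of the slopes are not averages of known functions of the data. Second, regressing powers of the response on the covariates requires moments of the noise. Characteristic functions do not, but they give the components complex weights, which can cancel. Last, the slopes may form clusters at many scales, and resolving all scales at once would raise the ratio of the scales to a power that grows with $k$.

We overcome these obstacles by working from coarse to fine. A list of approximate slopes turns the estimation of the conditional characteristic function into a linear least squares problem. Evaluating the fit near a single sample point gives local moments of the slopes. A positivity argument shows that these moments cannot cancel at all frequencies of a short arithmetic progression. They then yield a list that is twice as accurate and satisfies the same size bound.

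Section 2 defines the model. Section 3 states and proves the upper and lower bounds. Section 4 verifies the assumptions in examples, Section 5 gives an application to density estimation, and Section 6 concludes.

## 2 Definition of MLR

We observe independent copies of $(X,Y)$, where
$$Y=\langle\beta_J,X\rangle+\varepsilon_J,\qquad \mathbb P(J=j)=w_j,\quad j=1,\dots,k .$$
Here $k\ge2$, and $X\in\mathbb R^d$, $J$, $\varepsilon_1,\dots,\varepsilon_k$ are independent. The slopes satisfy $|\beta_j|\le B$, where $|\cdot|$ is the Euclidean norm. The slopes, the weights, the law of $X$ and the noise laws are all unknown. The noises need not be centred, so intercepts are included. Hunter and Young (2012) study the identifiability of such mixtures with an unspecified noise law.

We count operations on real numbers. Elementary functions and Gaussian random numbers have unit cost, and spectral decompositions have polynomial cost. The *cost* of an algorithm is its number of operations plus its number of samples.

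## 3 MLR with unknown design and unknown noise

### 3.1 Definitions and assumptions

For a subspace $E$, let $x_E$ be the orthogonal projection of $x$ onto $E$, and write $\beta_{j,E}=(\beta_j)_E$. Coordinates in $E$ refer to a fixed orthonormal basis. All constants in $O(\cdot)$ are absolute.

**Definition 1 (Cover).** A finite set $\mathcal C$ is an *$r$-cover* of $S$ if every point of $S$ is within distance $r$ of $\mathcal C$.

**Definition 2 (Statistical queries; Kearns, 1998).** A *statistical query algorithm with tolerance $t$* accesses the data only by adaptively choosing measurable functions $\psi$ with values in $[-1,1]$. For each of them it receives an arbitrary number within $t$ of $\mathbb E\psi(X,Y)$.

**Assumption 1 (Design).** For every unit vector $v$, $\mathbb E\langle X,v\rangle^2\le1$. There is $\tau\in(0,1]$ such that every subspace $E$ of dimension $n\ge1$ carries a random vector $X_0\in E$ with
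$$\mathbb P(X_E\in A)\ge\tau\,\mathbb P(X_0+h\in A)\tag{1}$$
for all Borel sets $A\subset E$ and all $h\in E$ with $|h|\le\tau/n$.

**Assumption 2 (Noise).** There are $\sigma\in(0,B]$, $\alpha>0$ and unknown real numbers $\mu_1,\dots,\mu_k$ such that
$$w_j\,\mathbb P(|\varepsilon_j-\mu_j|\le\sigma)\ge\alpha,\qquad j=1,\dots,k.$$

**Assumption 3 (Bounded marginals).** For every unit vector $v$, the variable $\langle X,v\rangle$ has a density bounded by $L\ge1$.

Assumption 1 says that a part of the design stays dominated by the design under small translations. Section 4 shows that every isotropic log-concave law satisfies Assumptions 1 and 3 with $\tau=1/18$ and $L=1$. Assumption 2 involves no symmetry, density or moment condition, and it implies $k\le1/\alpha$.

The algorithms are given $k,B,\sigma,\alpha,\tau$, and also $L$ when Assumption 3 is used. We write $\ell=3+\log_2(B/\sigma)$.

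### 3.2 Theoretical results on complexity

**Theorem 1.** *Under Assumptions 1 and 2, there is an algorithm of cost*
$$(d\ell)^{O(1)}\,(\alpha\tau)^{-O(\log k)}\tag{2}$$
*that outputs at most $\big(\log(d\ell)/(\alpha\tau)\big)^{O(\log k)}$ vectors. With probability at least $0.99$, they form a $\sigma$-cover of $\{\beta_1,\dots,\beta_k\}$.*

Theorem 1 reduces the problem to a finite set of candidates, however close the slopes are to one another. The cover can also be made finer than the noise. Indeed, splitting an interval into $N$ equal parts shows that Assumption 2 for $(\sigma,\alpha)$ implies it for $(\sigma/N,\alpha/N)$.

**Theorem 2.** *Under Assumptions 1, 2 and 3, there is an algorithm of cost (2) that, with probability at least $0.98$, outputs a set of at most $k$ vectors whose Hausdorff distance from $\{\beta_1,\dots,\beta_k\}$ is at most $33L\sigma/\alpha$.*

If the slopes are more than $66L\sigma/\alpha$ apart, the output therefore contains exactly one estimate of each. Without noise, $\sigma$ can be taken arbitrarily small. So for an isotropic log-concave design and weights at least $1/\mathrm{poly}(k)$, noiseless slopes are recovered to any accuracy $\delta\le B/2$ at cost
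$$\mathrm{poly}\big(d,\log(B/\delta)\big)\,k^{O(\log k)} .$$

**Theorem 3.** *There is a constant $c>0$ with the following property. Let $k$ be a sufficiently large prime and $0<\alpha\le k^{-3}$. There is a random MLR instance with $d=O(\log k)$, $B\le\sqrt d$, standard Gaussian design, equal weights and a known common noise law, which satisfies Assumption 2 for every $\sigma\in(0,B]$.*

*Suppose a statistical query algorithm has tolerance $\alpha^{c\log k}$, makes at most $\alpha^{-c\log k}$ queries, and outputs at most $\alpha^{-c\log k}$ vectors. Then, for suitable valid answers, the probability that some output is within distance $\alpha$ of some slope is at most $0.1$.*

The algorithm of Theorem 1 uses $Y$ only through averages of bounded functions, so it is a statistical query algorithm when the design is known. For $\alpha\le k^{-3}$ and constant $\tau$, Theorems 1 and 3 thus give the same dependence $\alpha^{-\Theta(\log k)}$ in that model.

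The obstruction in Theorem 3 is computational. In these instances the true regression hyperplanes have mass $\alpha$ and all other hyperplanes $y=\langle b,x\rangle$ have mass zero. By the VC inequality, $O(d/\alpha^2)$ samples determine the slopes exactly.

### 3.3 Proofs of Theorems 1 and 2

We begin with four lemmas. Let $\kappa=10^{-3}$, and let $m$ be the least integer with $(1+\kappa)^m\ge4k+4$. Thus $12\le m=O(\log k)$. Put
$$Q=\lceil4/\alpha\rceil,\qquad M=\left\lceil \frac{C_0\log^2(d\ell)}{(\alpha\tau)^2}\right\rceil,\qquad \gamma=d^{-12}M^{-46m},$$
where $C_0$ is a sufficiently large absolute constant. Then $k+1$, $Q$, $m$, $20/\alpha$ and $1/\tau$ are at most $M$, and $\gamma^6\ge e^{-M^3}$.

At a scale $r\ge\sigma$ we use the base frequency $\xi=M^{-7}/r$. For integers $q$ and all $x\in\mathbb R^d$, define
$$a_{jq}(x)=w_j\,\mathbb E[e^{iq\xi\varepsilon_j}]\,e^{iq\xi\langle\beta_j,x\rangle},\qquad F_q(x)=\sum_{j=1}^k a_{jq}(x).$$
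Then $\sum_j|a_{jq}(x)|\le1$ and $F_q(X)=\mathbb E[e^{iq\xi Y}\mid X]$.

The first lemma is a routine bound for least squares. Using regression to reach the moments of the slopes under a general design is an idea of Chaganty and Liang (2013).

**Lemma 1.** *Let $g_1,\dots,g_N$ be complex functions bounded by $1$ on $\Omega\subset\mathbb R^d$. Let $\mathcal G=\{\sum_l b_lg_l:\sum_l|b_l|\le2\}$ and $\|f\|_\Omega^2=\mathbb E[|f(X)|^2\mathbf 1_\Omega(X)]$. For $\eta\in(0,1)$, at cost $\mathrm{poly}(N,M,1/\eta)$ one can find $G\in\mathcal G$ such that, with probability at least $1-e^{-\sqrt M}$,*
$$\|G-F_q\|_\Omega\le\min_{G'\in\mathcal G}\|G'-F_q\|_\Omega+\eta .$$

**Proof.** Up to an additive constant, the squared error is a quadratic function of $b$ with coefficients $\mathbb E[g_l\bar g_{l'}\mathbf 1_\Omega]$ and $\mathbb E[\bar g_le^{iq\xi Y}\mathbf 1_\Omega]$. By Hoeffding's inequality, empirical averages estimate all of them within $\eta^2/32$ with the stated probability. The objective is then uniformly accurate within $\eta^2/4$. The empirical objective is convex, and the Frank–Wolfe method minimizes it within $\eta^2/2$ in $O(\eta^{-2})$ steps. The excess squared error is at most $\eta^2$. ∎

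We always project the values of $G$ onto the closed unit disc. This does not increase the distance from $G$ to any function bounded by $1$.

The second lemma rules out cancellation. It is a version of the Fejér kernel argument for power sums (Montgomery, 1994, Chapter 5). Fan et al. (2016) and Jing and Yang (2021) bound regression risks by the similar step of keeping one window of a nonnegative Parseval integrand. They obtain positivity from an assumption on the Fourier transform of the noise, whereas here it comes from the kernel.

**Lemma 2.** *For every $x$ and all $b_1,\dots,b_k\ge0$,*
$$\max_{1\le q\le Q}\Big|\sum_j a_{jq}(x)b_j\Big|\ge\frac\alpha4\max_jb_j .$$

**Proof.** Suppose that $b_1$ is the largest, and put $S_q=\sum_ja_{jq}(x)b_j$. Then $S_{-q}=\overline{S_q}$ and $0\le S_0\le b_1$. The Fejér kernel
$$K(t)=\sum_{|q|<Q}(1-|q|/Q)e^{iqt}$$
is nonnegative, and $K(t)\ge Q\cos1\ge Q/2$ for $|t|\le1/Q$. Let $y=\langle\beta_1,x\rangle+\mu_1$. Since $\xi\sigma\le1/Q$, Assumption 2 gives
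$$\sum_{|q|<Q}\Big(1-\frac{|q|}Q\Big)e^{-iq\xi y}S_q=\sum_jw_jb_j\,\mathbb EK\big(\xi(\langle\beta_j,x\rangle+\varepsilon_j-y)\big)\ge\frac{\alpha Qb_1}2 .$$
The left side is at most $b_1+Q\max_{1\le q\le Q}|S_q|$. The claim follows from $1/Q\le\alpha/4$. ∎

The third lemma is a covering theorem of the type introduced by Diakonikolas and Kane (2020). At degree $\Theta(\log k)$ their size bound has exponent $O(\log^2k)$. We need the exponent $O(\log k)$ and give a separate proof. It conditions on one tensor factor at a time, in the spirit of Brandão and Harrow (2013) and Barak et al. (2017).

**Lemma 3.** *Let $V\subset(\mathbb R^{n+1})^{\otimes m}$ be a given subspace of dimension at most $k$, where $n\ge1$. Let $0<\rho\le1\le R_0$. At cost $(2nR_0/\rho)^{O(m)}$ one can compute a $\rho$-cover, of size at most $(2R_0/\rho)^m$, of*
$$S=\Big\{u\in\mathbb R^n:\ |u|\le R_0,\ \operatorname{dist}\big((1,u)^{\otimes m},V\big)\le\Big(\frac{\rho}{4R_0\sqrt{n+1}}\Big)^m\Big\}.$$

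**Proof.** Consider a ball with centre $c$ and radius $t\in[\rho,R_0]$ that meets $\{|u|\le R_0\}$, so that $|c|\le2R_0$. We will cover its intersection with $S$ by at most $2^m$ balls of radius $t/2$. The lemma then follows by starting from $\{|u|\le R_0\}$, repeating this $\lceil\log_2(R_0/\rho)\rceil$ times, and discarding balls that miss the initial one.

Put $D=n+1$. The linear map $T(u_0,u)=(u_0,(u-u_0c)/t)$ has norm at most $4R_0/\rho$. Let $\Pi$ be the orthogonal projector onto $T^{\otimes m}V$, and let
$$A=2\Pi+2D^{-m}I .$$
Then $A$ is positive definite and $\operatorname{tr}A\le2k+2$.

Fix a point $u\in S$ in the ball. Put $y=(u-c)/t$ and $v=(1,y)/|(1,y)|$. The distance from $v^{\otimes m}$ to $T^{\otimes m}V$ is at most $D^{-m/2}$. Hence
$$\langle v^{\otimes m},W\rangle^2\le\langle W,AW\rangle\qquad\text{for every tensor }W.\tag{3}$$

*Generating candidates.* For $0\le l\le m$, define
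$$a(g_1,\dots,g_l)=\sum_f\big\langle g_1\otimes\dots\otimes g_l\otimes f,\ A(g_1\otimes\dots\otimes g_l\otimes f)\big\rangle,$$
where $f$ runs over an orthonormal basis of $(\mathbb R^D)^{\otimes(m-l)}$. By (3),
$$a(g_1,\dots,g_l)\ge\prod_{i\le l}\langle v,g_i\rangle^2.$$

We build a tree of sequences, rooted at the empty sequence, using only $A$. At a node $(g_1,\dots,g_l)$ with $l<m$, the quadratic form
$$g\mapsto a(g_1,\dots,g_l,g)/a(g_1,\dots,g_l)$$
is positive definite with trace $1$. Let $(\lambda_i,e_i)$ be its eigenpairs, with the $e_i$ orthonormal. Record every $e_i$ as a candidate. The $D^2$ children of the node are obtained by appending one of the vectors
$$\frac{e_i}{\sqrt{\lambda_i}},\qquad \frac1{\sqrt2}\Big(\frac{e_i}{\sqrt{\lambda_i}}\pm\frac{e_{i'}}{\sqrt{\lambda_{i'}}}\Big)\quad(i<i').$$
The form equals $1$ on each of these vectors, so $a=\operatorname{tr}A$ at every node.

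Since $(1+\kappa)^m>\operatorname{tr}A$, no path of length $m$ has $\langle v,g_i\rangle^2>1+\kappa$ at every step. So at some node of depth less than $m$, all the appended vectors $g$ satisfy $\langle v,g\rangle^2\le1+\kappa$.

At that node put $z_i=\langle v,e_i\rangle/\sqrt{\lambda_i}$, ordered so that $|z_1|$ is largest. Then $z_1^2\le1+\kappa$, and for $i\ne1$ we have $4z_i^2\le(|z_1|+|z_i|)^2\le2(1+\kappa)$. Therefore
$$1+\kappa=(1+\kappa)\sum_i\lambda_i\ge\langle v,e_1\rangle^2+2\sum_{i\ne1}\langle v,e_i\rangle^2=2-\langle v,e_1\rangle^2 .$$
Thus the candidate $e_1$ satisfies $\langle v,e_1\rangle^2\ge1-\kappa$.

*Pruning.* Put $\theta=(1-\kappa)^m\le1/(4k+4)$. Keep the candidates $e$ with $\langle e^{\otimes m},Ae^{\otimes m}\rangle\ge\theta$. By (3), $e_1$ is kept. Among those kept, select a maximal family whose pairwise inner products are at most $(1-\kappa)^2$ in absolute value.

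If this family has $N$ members, the Gram matrix of their $m$-th tensor powers has norm at most $1+N\theta^2$. Hence
$$N\theta\le(\operatorname{tr}A)(1+N\theta^2)\le\frac{1+N\theta^2}{2\theta},$$
which gives $N\le\theta^{-2}\le2^m$.

By maximality, some selected $e$ satisfies, after a change of sign,
$$|e-v|\le\sqrt{2\kappa}+2\sqrt\kappa<1/8.$$
Write $e=(e_0,e')$ and $v=(v_0,v')$. Since $|y|\le1$, we have $v_0\ge1/\sqrt2$ and so $e_0>1/2$. Using $v'=v_0y$,
$$\Big|\frac{e'}{e_0}-y\Big|=\frac{|(e'-v')-(e_0-v_0)y|}{e_0}\le\frac12 .$$
So the balls of radius $t/2$ centred at $c+te'/e_0$, over the selected $e$ with $e_0\ne0$, give the required cover. This step costs $D^{O(m)}$. ∎

The last lemma converts estimates of $F_1,\dots,F_Q$ into the subspaces needed by Lemma 3. For Gaussian designs, Chen et al. (2020) use Fourier moments of residuals and Cao et al. (2027) use Gaussian weights. Here the algorithm generates the Gaussian variables itself. They enter through the classical complex representation of Hermite polynomials; see also Diakonikolas and Kane (2025).

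**Lemma 4.** *Let $E$ be a subspace of dimension $n\ge1$, with $X_0$ as in Assumption 1. Let $\Omega\subset E$ be a closed set that, with probability at least $3/4$, contains the unit ball of $E$ centred at $X_0$. Let $s\ge1$ be an integer, and let $\eta>0$ satisfy*
$$\eta^2\ge e^{-M^3},\qquad \zeta:=M^{11}(8sn)^s\eta\le1.$$
*Suppose we are given an $r$-cover $\mathcal C\subset E$ of $\{\beta_{j,E}\}$, and functions $G_1,\dots,G_Q$ from $E$ to the unit disc with*
$$\mathbb E\big[|G_q(X_E)-F_q(X_E)|^2\mathbf 1_\Omega(X_E)\big]\le\eta^2 .$$
*Put $R=n^2M^{10}r$. With $\mathrm{poly}(|\mathcal C|,1/\eta)$ samples, operations and evaluations of the $G_q$, one can compute at most $Mk$ pairs $(c,V)$, where $c\in E$ and $V\subset(\mathbb R^{n+1})^{\otimes s}$ has dimension at most $k$. With probability at least $1-e^{-\sqrt M}$, every $j$ has a pair for which $u_j=(\beta_{j,E}-c)/R$ satisfies*
$$|u_j|\le M,\qquad \operatorname{dist}\big((1,u_j)^{\otimes s},V\big)\le\sqrt\zeta .$$

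**Proof.** *A good base point.* Let $z$ be a standard Gaussian vector in $E$, and put
$$h_q=\frac{z}{q\xi R}=\frac{z}{qn^2M^3}.$$
We have $|h_q|\le\tau/n$ unless $|z|>nM^2$. That event has probability at most $2^{n/2}e^{-n^2M^4/4}\le\eta^2$. Define
$$\operatorname{err}(x)=\sum_{q=1}^Q\mathbb E_z\big|(G_q-F_q)(x+h_q)\big|^2,$$
and call $x\in E$ *good* if $\operatorname{err}(x)\le M\eta^2$.

Let $\mathcal E$ be the event that the unit ball around $X_0$ lies in $\Omega$. Applying (1) for each fixed $z$ with $|z|\le nM^2$ gives
$$\mathbb E[\operatorname{err}(X_0)\mathbf 1_{\mathcal E}]\le Q(\eta^2/\tau+4\eta^2)\le M\eta^2/4 .$$
By Markov's inequality, $X_0$ is good with probability at least $1/2$. By (1) with $h=0$, $X_E$ is good with probability at least $\tau/2$.

Draw $M$ copies of $X_E$. One of them is good, except with probability $e^{-\tau M/2}\le e^{-\sqrt M}/2$. We run the remaining steps at each copy $x$ and collect all the outputs.

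*Local moments.* Let $z'$ be an independent copy of $z$, and put $Z=z'-iz$. For real vectors $u,b$,
$$\mathbb E\big[e^{i\langle u,z\rangle}e^{\langle b,Z\rangle}\big]=e^{-|u|^2/2}e^{\langle b,u\rangle}.$$
Differentiating in $b$ at $0$ shows that $\mathbb E[e^{i\langle u,z\rangle}P(Z)]=e^{-|u|^2/2}P(u)$ for every polynomial $P$.

Write $\Psi(u)=(1,u)^{\otimes s}$. For $c\in\mathcal C$ and $u_j=(\beta_{j,E}-c)/R$, it follows that
$$H_q:=\mathbb E\big[F_q(x+h_q)e^{-i\langle c,z\rangle/R}\,\Psi(Z)\Psi(Z)^{\top}\big]=\sum_ja_{jq}(x)e^{-|u_j|^2/2}\,\Psi(u_j)\Psi(u_j)^{\top}.\tag{4}$$
Each entry of $\Psi(Z)\Psi(Z)^\top$ is a monomial of degree at most $2s$. Its second absolute moment is at most $2^{2s}(2s)!\le(4s)^{2s}$.

Define $\hat H_q$ by replacing $F_q$ with $G_q$ in (4) and estimating the expectation by simulation. Medians of means give entrywise accuracy $(4s)^s\eta$ for all $x,c,q$, within the stated cost and with failure probability at most $e^{-\sqrt M}/2$. At a good $x$, the Cauchy–Schwarz inequality then bounds every entry of $\hat H_q-H_q$ by $(\sqrt M+1)(4s)^s\eta$.

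Form the real matrix $H=[\operatorname{Re}H_1,\operatorname{Im}H_1,\dots,\operatorname{Re}H_Q,\operatorname{Im}H_Q]$, and form $\hat H$ in the same way. At a good $x$,
$$\|\hat H-H\|_{\mathrm F}\le\sqrt Q\,(n+1)^s(\sqrt M+1)(4s)^s\eta\le\zeta M^{-10}<\alpha/20 .\tag{5}$$

*Centres.* The first entry of $H_q$ is $\sum_ja_{jq}(x)e^{-|u_j|^2/2}$. Accept $c$ if the first entry of some $\hat H_q$ has modulus at least $\alpha/10$. Put $\lambda=\sqrt{2\log(20/\alpha)}$. Select a maximal set of accepted points with mutual distances greater than $2\lambda R$. If it has more than $k$ points, output nothing for this $x$.

Let $x$ be good. If some $|u_j|\le1$, then $c$ is accepted by Lemma 2 and (5), because $e^{-1/2}/4>3/20$. If all $|u_j|>\lambda$, the first entries of the $H_q$ have modulus at most $\alpha/20$, and $c$ is rejected.

So each selected point lies within $\lambda R$ of some $\beta_{j,E}$, and at most $k$ points are selected. Since $r\le R$, every $j$ has a selected point with $|u_j|\le2\lambda+1\le3\lambda\le M$.

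*Subspaces.* For each selected $c$, let $V$ be spanned by the top $k$ left singular vectors of $\hat H$, or by all of them if there are fewer. By (4), $H$ has rank at most $k$. By (5), every unit vector $p\perp V$ therefore satisfies $|p^\top\hat H|\le\zeta M^{-10}$. Hence $|p^\top H_qp|\le2\zeta M^{-10}$ for all $q$.

Apply Lemma 2 with $b_j=e^{-|u_j|^2/2}\langle p,\Psi(u_j)\rangle^2$. These numbers are nonnegative and do not depend on $q$. Whenever $|u_j|\le3\lambda$, we obtain
$$\langle p,\Psi(u_j)\rangle^2\le\frac8\alpha\Big(\frac{20}\alpha\Big)^9\zeta M^{-10}\le\zeta .$$
Taking the supremum over $p$ finishes the proof. ∎

**Proof of Theorem 1.** At scale $r$, the algorithm holds a finite set $\mathcal C$ and a subspace $E$ such that, for all $j$,
$$|\mathcal C|\le M^{20m},\quad 1\le\dim E\le M^3,\quad \operatorname{dist}(\beta_j,\mathcal C)\le r,\quad \operatorname{dist}(\beta_j,E)\le\gamma r.\tag{6}$$
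Initially $r=B/\gamma$, $\mathcal C=\{0\}$ and $E$ is any line. While $r>\sigma$, one round with fresh samples produces a pair $(\mathcal C',E')$ that satisfies (6) at scale $r/2$.

*Features.* Let $\mathcal C_E$ be the projection of $\mathcal C$ onto $E$. Choose $c_j\in\mathcal C_E$ with $|\beta_{j,E}-c_j|\le r$. For $1\le q\le Q$,
$$e^{iq\xi\langle\beta_j,x\rangle}=e^{iq\xi\langle c_j,x\rangle}e^{iP(x)}e^{iP'(x)},$$
where
$$P(x)=q\xi\langle\beta_{j,E}-c_j,x_E\rangle,\qquad P'(x)=q\xi\langle\beta_j-\beta_{j,E},x\rangle .$$
As a linear form in the coordinates of $x_E/M^3$, $P$ has coefficients whose absolute values sum to at most $1/M$. For $P'$, in the coordinates of $x/(dM)$, this sum is at most $d^2\gamma$.

Let $t$ be the least integer with $M^{-t}\le\gamma^3$. Define two dictionaries and two regions.

- $\mathcal D_1$ consists of the products of $e^{iq\xi\langle c,x\rangle}$, $c\in\mathcal C_E$, with the monomials of degree less than $t$ in $x_E/M^3$. Its region is $\Omega_1=\{x:|x_E|\le M^3\}$.
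- $\mathcal D_2$ consists of the products of members of $\mathcal D_1$ with the monomials of degree at most $2$ in $x/(dM)$. Its region is $\Omega_2=\{x\in\Omega_1:|x|\le dM\}$.

Each dictionary is bounded by $1$ on its region. Both have size $\gamma^{-O(1)}$, since $(M^3+1)^{t-1}\le\gamma^{-12}$.

Expand $e^{iP}$ to degree $t-1$ and $e^{iP'}$ to degree $2$, and sum over $j$. This approximates $F_q(x_E)$ within $\gamma^3$ on $\Omega_1$ by a combination of $\mathcal D_1$. It also approximates $F_q(x)$ within $2d^6\gamma^3$ on $\Omega_2$ by a combination of $\mathcal D_2$. In both cases the absolute values of the coefficients sum to at most $e^{1/M+d^2\gamma}\le2$.

Taking $h=0$ in (1) gives $\mathbb E\langle X_0,v\rangle^2\le1/\tau\le M$ for all unit vectors $v$. By Markov's inequality, $\Omega_1\cap E$ satisfies the condition of Lemma 4 in $E$, and $\Omega_2$ satisfies it in $\mathbb R^d$.

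*The new subspace.* Apply Lemma 1 to $\mathcal D_2$ with accuracy $\gamma^3$. This gives $\|G_q-F_q\|_{\Omega_2}\le3d^6\gamma^3$ for each $q$. Apply Lemma 4 in $\mathbb R^d$ with the cover $\mathcal C$, $s=1$ and $\eta=3d^6\gamma^3$. Here $\zeta=24M^{11}d^7\gamma^3\le1$ and $R=d^2M^{10}r$.

Let $E'$ be the span of all returned centres and of all returned subspaces with their first coordinate deleted. If this span is zero, take any line instead. Then $\dim E'\le Mk(k+1)\le M^3$, and
$$\operatorname{dist}(\beta_j,E')\le R\sqrt\zeta\le5d^{6}M^{16}\gamma^{3/2}r\le\gamma r/2 .$$

*The new cover.* Assumption 1 and (6) give $\mathbb E|F_q(X)-F_q(X_E)|^2\le\gamma^2$. Apply Lemma 1 to $\mathcal D_1$ with accuracy $\gamma$. The result is a function of $x_E$. Its $\|\cdot\|_{\Omega_1}$-distance is at most $3\gamma$ from $F_q(x)$, and so at most $4\gamma$ from $F_q(x_E)$.

Apply Lemma 4 in $E$ with the cover $\mathcal C_E$, $s=m$ and $\eta=4\gamma$. Now $R\le M^{16}r$ and
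$$\zeta\le4M^{11}(8mM^3)^m\gamma\le M^{-40m}.$$
Apply Lemma 3 to each returned pair $(c,V)$ with $R_0=M$ and $\rho=M^{-17}$. Its distance threshold is at least $M^{-20m}\ge\sqrt\zeta$.

Let $\mathcal C'$ consist of all points $c+Ru$, where $u$ belongs to the cover computed for $(c,V)$. Then
$$|\mathcal C'|\le Mk(2M^{18})^m\le M^{20m},\qquad \operatorname{dist}(\beta_j,\mathcal C')\le R\rho+\gamma r\le r/2 .$$
This establishes (6) at scale $r/2$. When $r\le\sigma$, the algorithm outputs $\mathcal C$.

*Probability and cost.* There are at most $\ell+M^3\le e^{\sqrt M/2}$ rounds. Given success so far, a round fails with probability at most $(2Q+2)e^{-\sqrt M}$. The total failure probability is below $0.01$ for large $C_0$.

A round costs $\gamma^{-O(1)}=d^{O(1)}M^{O(\log k)}$. Finally,
$$(\log(d\ell))^{O(\log k)}\le\exp\big(O(\log^2k)+O((\log\log(d\ell))^2)\big)\le k^{O(\log k)}(d\ell)^{O(1)} .$$
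Since $2\le k\le1/\alpha$, the total cost is bounded by (2). ∎

**Proof of Theorem 2.** Compute the cover $\mathcal C$ of Theorem 1 and draw $O(\alpha^{-2}\log(2|\mathcal C|))$ new samples. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to each residual $Y-\langle c,X\rangle$, $c\in\mathcal C$. With probability at least $0.99$, all their empirical interval probabilities are within $\alpha/8$ of the true ones. Accept $c$ if some closed interval of length $6\sigma$ contains at least a fraction $\alpha/2$ of its residuals.

Suppose $|c-\beta_j|\le\sigma$. By Markov's inequality, $|\langle\beta_j-c,X\rangle|\le2\sigma$ with probability at least $3/4$. The residual therefore lies in $[\mu_j-3\sigma,\mu_j+3\sigma]$ with probability at least $3\alpha/4$, and $c$ is accepted.

Conversely, if $c$ is not a slope, its residual has a density bounded by $L/\min_j|\beta_j-c|$. Acceptance requires an interval of length $6\sigma$ and probability at least $3\alpha/8$. So every accepted $c$ satisfies $\min_j|\beta_j-c|\le16L\sigma/\alpha$.

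Output a maximal set of accepted points with mutual distances greater than $32L\sigma/\alpha$. It has at most $k$ points, and every slope is within $\sigma+32L\sigma/\alpha\le33L\sigma/\alpha$ of it. ∎

### 3.4 Proof of Theorem 3

The noise in our construction is supported on a lattice. Diakonikolas et al. (2025) used such noise to prove a lower bound for a single regression. We combine it with a symmetric set of slopes that hides the low frequencies.

We need two bounds on Bessel functions of integer order $\nu$ at real $t\neq0$:
$$|J_\nu(t)|\le\frac{(|t|/2)^{|\nu|}}{|\nu|!},\qquad |J_\nu(t)|\le|t|^{-1/3}.\tag{7}$$
The first is classical and the second follows from Landau (2000).

*The slopes.* Let $n$ be the largest integer with $8^n<k$. At most $2^n\binom{2n}n\le8^n$ vectors $\nu\in\mathbb Z^n$ satisfy $0<\|\nu\|_1\le n$. For $b$ uniform in $\{0,\dots,k-1\}^n$, each of them has $\langle\nu,b\rangle\equiv0\pmod k$ with probability $1/k$. We can therefore fix a $b$ for which none of them does.

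Identify $\mathbb R^{2n}$ with $\mathbb C^n$. Draw $\chi$ uniformly from the torus $(\mathbb R/2\pi\mathbb Z)^n$, and set
$$\beta_j=\big(e^{i(\chi_l+2\pi jb_l/k)}\big)_{l\le n},\qquad w_j=1/k .$$

*The noise.* Put $\theta=\sqrt{2\pi k\alpha}$, so that $\alpha\le\theta\le\alpha^{1/4}$ for large $k$. The density $p(y)=(1-\cos\theta y)/(\pi\theta y^2)$ has characteristic function $(1-|\omega|/\theta)_+$. Define
$$\mathbb P(\varepsilon=\theta l)=\theta p(\theta l),\qquad l\in\mathbb Z.$$
By Poisson summation, this is a probability law with characteristic function $\sum_l(1-|\omega-2\pi l/\theta|/\theta)_+$. This function vanishes for $\theta\le|\omega|\le1/\theta$. Also $w_j\mathbb P(\varepsilon=0)=\theta^2/(2\pi k)=\alpha$, which gives Assumption 2.

*One query.* Put $y_0=\theta^{-n/4}$. For large $k$,
$$\mathbb P(|Y|>y_0)\le 4n/y_0^2+O(1/(\theta y_0))\le\theta^{n/8}.$$
Setting a query $\psi$ to zero on $\{|y|>y_0\}$ thus changes its mean by at most $\theta^{n/8}$. Let $g(\chi)$ be the mean of the truncated query, which we still call $\psi$.

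Write $X_l=\rho_le^{i\phi_l}$. The angles are uniform and independent of the radii. Condition on $\rho$, regard $\psi$ as a function of $(\phi,y)$, and put
$$U=\sum_l\rho_l\cos\phi_l+\varepsilon,\qquad g_\rho(\chi)=\mathbb E_{\phi,\varepsilon}\,\psi(\phi+\chi,U).$$
Then $g=\mathbb E_\rho\bar g_\rho$, where $\bar g_\rho(\chi)=k^{-1}\sum_jg_\rho(\chi+2\pi jb/k)$. This average keeps only the Fourier coefficients of $g_\rho$ with $\langle\nu,b\rangle\equiv0\pmod k$. By the choice of $b$, these have $\nu=0$ or $\|\nu\|_1>n$.

Let $\psi_\nu(y)$ be the Fourier coefficients of $\psi(\cdot,y)$. The $\nu$-th coefficient of $g_\rho$ is $\int\psi_\nu\,d\Lambda_\nu$, where
$$\Lambda_\nu(A)=\mathbb E_{\phi,\varepsilon}[e^{i\langle\nu,\phi\rangle}\mathbf 1_A(U)].$$
The Fourier transform of $\Lambda_\nu$ has modulus $|\mathbb Ee^{i\omega\varepsilon}|\prod_l|J_{\nu_l}(\omega\rho_l)|$.

Let $\|\nu\|_1>n$. Use the first bound in (7) for $|\omega|\le\theta$ and the second for $|\omega|\ge1/\theta$. By Plancherel's theorem, $\Lambda_\nu$ has a density whose squared $L^2$ norm is at most
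$$I(\rho)=\theta^{2n+1}\prod_le^{\rho_l}+\prod_l\rho_l^{-2/3}\int_{1/\theta}^\infty\omega^{-2n/3}\,d\omega .$$
The radii are independent Rayleigh variables, so $\mathbb EI(\rho)\le C^n\theta^{2n/3-1}$ for an absolute constant $C$. Parseval's identity gives $\sum_\nu\int|\psi_\nu(y)|^2dy\le2y_0$. The inequalities of Jensen and Cauchy–Schwarz now yield, for large $k$,
$$\operatorname{Var}_\chi g\le\mathbb E_\rho\operatorname{Var}_\chi\bar g_\rho\le2y_0\,\mathbb EI(\rho)\le\theta^{n/4}.$$
By Chebyshev's inequality, $\mathbb E_\chi g$ is within $2\theta^{n/16}$ of the mean of the original query, except with probability $\theta^{n/8}$ over $\chi$.

*Many queries.* Since $\theta\le\alpha^{1/4}$ and $n\ge(\log k)/3$, we can choose an absolute $c>0$ with $\alpha^{c\log k}\ge2\theta^{n/16}$. Fix the random choices of the algorithm, and consider the run in which each query is answered by its value $\mathbb E_\chi g$. This run does not depend on $\chi$. All its answers are valid, except with probability at most $\theta^{n/16}$.

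Each coordinate of $\beta_j$ is uniform on the unit circle, independently of the other coordinates. So a fixed vector is within distance $\alpha$ of some slope with probability at most $k\alpha^n$. The success probability is therefore at most
$$\theta^{n/16}+\theta^{-n/16}k\alpha^n\le0.1$$
for large $k$. ∎

## 4 Examples

**Example 1 (Log-concave designs).** Let $X$ be isotropic and log-concave. Then so is $X_E$. Its density $p$ satisfies $\max p\le e^np(0)$ (Fradelizi, 1997), and $p(z)\ge2^{-n}p(0)$ for $|z|\le1/9$ (Lovász and Vempala, 2007, Theorem 5.14).

Put $t=1/(2n)$ and $X_0=(1-t)X_E$. For $|h|\le1/(18n)$, log-concavity gives
$$p\big((1-t)x+h\big)\ge p(x)^{1-t}p(h/t)^t\ge(2e)^{-1/2}p(x).$$
The density of $X_0+h$ at the point $(1-t)x+h$ is $(1-t)^{-n}p(x)\le2p(x)$. So Assumption 1 holds with $\tau=1/18$. Assumption 3 holds with $L=1$, because an isotropic log-concave density on the line is at most $1$ (Lovász and Vempala, 2007, Lemma 5.5).

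**Example 2 (Perturbed designs).** Let $U$ be any random vector with $\mathbb E\langle U,v\rangle^2\le1$ for unit $v$. It may be discrete, heavy-tailed or not centred. Let $X=(U+\rho W)/2$, where $0<\rho\le1$ and $W$ is an independent isotropic log-concave vector.

Conditioning on $U$ in Example 1 gives Assumptions 1 and 3 with $\tau=\rho/36$ and $L=2/\rho$. A perturbation of size $\rho=1/\mathrm{poly}(k)$ therefore changes only the constant in the exponent of (2).

**Example 3 (Noises).** Suppose $w_j\ge w$ for all $j$. Gaussian, Laplace and Cauchy noises with scales at most $\sigma$ and arbitrary centres satisfy Assumption 2 with $\alpha=w/2$.

Suppose instead that each noise is zero with probability at least $p_0$ and arbitrary otherwise. Then Assumption 2 holds with $\alpha=wp_0$ for every $\sigma$. Theorem 2 recovers the slopes to any accuracy, even when most responses are outliers of this kind.

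## 5 Application

Theorem 1 also gives density estimation without separation. Suppose Assumption 1 holds, $w_j\ge w$, and all noises are $N(0,s^2)$ with known $s\in(0,B]$.

**Corollary 1.** *For $\delta\in(0,1)$, at cost $\mathrm{poly}(d,\log(2B/s))\,(w\tau\delta)^{-O(\log k)}$, one can output a finite mixture of linear regressions with the following property. With probability at least $0.98$, its joint law with the true design is within total variation distance $8\delta$ of the law of $(X,Y)$.*

**Proof.** Assumption 2 holds with $\sigma=\delta s$ and $\alpha=w\delta/3$. Compute the cover $\mathcal C$ of Theorem 1, let $N=|\mathcal C|$, and condition on success. Let $f_c(y\mid x)$ be the density of $N(\langle c,x\rangle,s^2)$. Replace each $\beta_j$ by a nearest $c_j\in\mathcal C$. By convexity, the Kullback–Leibler divergence from the true law to the law given by $\sum_jw_jf_{c_j}$ is at most $\delta^2/2$.

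The Soft-Bayes algorithm (Orseau et al., 2017) predicts with mixtures of $N$ given densities, using $O(N)$ operations per round. Over $T\ge N$ rounds, its logarithmic loss exceeds that of any fixed mixture by $O(\sqrt{TN\log(2N)})$.

Run it on $T=O(N\log(2N)/\delta^4)$ fresh samples and average its weight vectors. By convexity again, the resulting mixture has expected divergence at most $\delta^2$. The inequalities of Markov and Pinsker complete the proof. ∎

## 6 Conclusion

Gaussian covariates are not needed to avoid an exponential dependence on the number of regressions. Under log-concave or slightly perturbed designs, and with unknown noise laws, the slopes can be located at a cost that is polynomial in the dimension and quasi-polynomial in $k$. The dependence $\alpha^{-\Theta(\log k)}$ is optimal for statistical query algorithms over this class of noises.

The lower bound does not apply to methods outside that model, such as lattice reduction, and it relies on non-Gaussian noise. For Gaussian design and Gaussian noise, the polynomial-time results of Cao et al. (2027) remain stronger than ours. We leave open whether noiseless mixtures can be learned in polynomial time under every isotropic log-concave design.

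## References

Barak, B., Kothari, P. K., and Steurer, D. (2017). Quantum entanglement, sum of squares, and the log rank conjecture. *STOC*.

Brandão, F. G. S. L. and Harrow, A. W. (2013). Quantum de Finetti theorems under local measurements with applications. *STOC*.

Cao, Y., Qi, H., and Wang, H. (2027). Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

Chaganty, A. T. and Liang, P. (2013). Spectral experts for estimating mixtures of linear regressions. *ICML*.

Chen, S., Li, J., and Song, Z. (2020). Learning mixtures of linear regressions in subexponential time via Fourier moments. *STOC*.

De Veaux, R. D. (1989). Mixtures of linear regressions. *Computational Statistics & Data Analysis*, 8:227–245.

Diakonikolas, I., Gao, C., Kane, D. M., Lafferty, J., and Pensia, A. (2025). Information-computation tradeoffs for noiseless linear regression with oblivious contamination. *NeurIPS*.

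Diakonikolas, I. and Kane, D. M. (2020). Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*.

Diakonikolas, I. and Kane, D. M. (2025). Implicit high-order moment tensor estimation and learning latent variable models. *FOCS*.

Fan, J., Hu, T., Wu, Q., and Zhou, D. X. (2016). Consistency analysis of an empirical minimum error entropy algorithm. *Applied and Computational Harmonic Analysis*, 41:164–189.

Fradelizi, M. (1997). Sections of convex bodies through their centroid. *Archiv der Mathematik*, 69:515–522.

Hunter, D. R. and Young, D. S. (2012). Semiparametric mixtures of regressions. *Journal of Nonparametric Statistics*, 24:19–38.

Jain, A., Sen, R., Kong, W., Das, A., and Orlitsky, A. (2024). Linear regression using heterogeneous data batches. *NeurIPS*.

Jing, Y. and Yang, L. (2021). Maximum correntropy criterion regression models with tending-to-zero scale parameters. arXiv:2110.12751.

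Karmalkar, S., Klivans, A., and Kothari, P. K. (2019). List-decodable linear regression. *NeurIPS*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45:983–1006.

Landau, L. J. (2000). Bessel functions: monotonicity and bounds. *Journal of the London Mathematical Society*, 61:197–215.

Li, Y. and Liang, Y. (2018). Learning mixtures of linear regressions with nearly optimal complexity. *COLT*.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358.

Montgomery, H. L. (1994). *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society.

Orseau, L., Lattimore, T., and Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*.

Raghavendra, P. and Yau, M. (2020). List decodable learning via sum of squares. *SODA*.

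Sedghi, H., Janzamin, M., and Anandkumar, A. (2016). Provable tensor methods for learning mixtures of generalized linear models. *AISTATS*.
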